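# The Critical Dimension for Nonconvex Prox-Regular Continua in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for regularized nonconvex variational inequalities need a constraint set near which nearest points are unique. We determine which Sobolev spaces contain such sets that are compact, connected and nonconvex. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $m\ge1$ and $1<p<\infty$. With its usual norm, $W^{m,p}(\Omega)$ contains a nonconvex, compact, connected, uniformly prox-regular set if and only if $p\le2$ or $d\le d_*(m,p)$, where

$$d_*(m,p)=\begin{cases}(m-1)p(p-1)+\dfrac{2}{3-p},&2<p<1+\sqrt2,\\[2mm] mp(p-1),&p\ge1+\sqrt2.\end{cases}$$

In all other cases, every closed, connected, locally compact set with unique nearest points in a neighbourhood is convex. For $W^{1,p}$ in three dimensions this happens exactly when $2<p<7/3$. The proof also gives the exact range of validity of an inequality of Gagliardo–Nirenberg type in which one exponent may be smaller than one.

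**Keywords:** Regularized nonconvex variational inequalities, uniformly prox-regular sets, metric projection, Sobolev spaces, laminates, interpolation inequalities.

**AMS Mathematics Subject Classification:** 49J40, 41A65, 46E35, 46B20

## 1 Introduction

Sets with unique nearest points in a neighbourhood were studied by Federer [9] in Euclidean space. Clarke, Stern and Wolenski [8] and Poliquin, Rockafellar and Thibault [15] developed the theory in Hilbert space. There these prox-regular sets include all compact smooth submanifolds, which makes them a useful class of constraints. Bernard, Thibault and Zlateva [5] and Balashov and Ivanov [2] extended the theory to uniformly convex and uniformly smooth spaces. Salahuddin and Verma [17] proposed a projection method for systems of variational inequalities over prox-regular sets in $q$-uniformly smooth spaces, with Sobolev spaces among their examples. Their work raises a question that comes before any convergence analysis: does this setting admit connected constraints that the convex theory does not already cover?

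One example is always available, namely the complement of an open ball. Locally compact constraints, such as finite-dimensional nonlinear models and compact families of functions, are more delicate. Rozema and Smith [16] proved uniqueness of nearest points near a manifold under a curvature hypothesis that depends on the norm. Chui and Smith [7] verified the hypothesis for smooth manifolds in Hilbert space and pointed out that their results can fail in uniformly smooth spaces. Balashov and Repovš [3] gave a sufficient condition which produces nonconvex examples when the modulus of convexity is quadratic, and hence when $p\le2$. In the other direction, Ivanov [11] and Ivanov and Lopushanski [12] bounded the nonconvexity of a prox-regular set by the modulus of smoothness. For $p\ge2$, that bound places the midpoint of a chord of length $t$ within $O(t^2)$ of the set, as in Hilbert space.

In this paper we answer the question for locally compact sets in $W^{m,p}(\Omega)$ and $W_0^{m,p}(\Omega)$, with the usual norm on a bounded Lipschitz domain, for all $m\ge1$, $d\ge1$ and $1<p<\infty$. For $p>2$ we prove that the following are equivalent (Theorem 4.8):

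* $W^{m,p}(\Omega)$ contains a nonconvex, compact, connected, uniformly prox-regular set.
* There is a constant $C$ such that
$$\int_\Omega|v|^{p-1}\le C\,\|v\|_{W^{m,p}}\sum_{|\alpha|\le m}\int_\Omega|\partial^\alpha v|^{p-2}\qquad\text{for all }v\in W^{m,p}(\Omega).\tag{1.1}$$
* $d\le d_*(m,p)$, with $d_*$ as defined in the abstract.

Above the critical dimension, a locally compact closed set is convex near each of its points around which nearest points are unique. The classical convexity theorem for boundedly compact Chebyshev sets (see [18]) assumes uniqueness in the whole space. It thus has a local version in these Sobolev spaces, although it has none in Hilbert space.

The proof has three parts. Compactness lets us replace a normal functional by functionals converging weakly to it. Above the critical dimension, we choose these functionals so that they support the unit ball at points where it is almost flat in a prescribed direction. The construction combines concentration with laminates, a standard tool of convex integration [14]. At and below the critical dimension we prove (1.1), using estimates along rays and Hedberg's maximal function method [10].

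## 2 Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary, $m\ge1$ is an integer, $1<p<\infty$ and $p'=p/(p-1)$. Functions are real-valued. We let $X$ be any closed subspace with $W_0^{m,p}(\Omega)\subseteq X\subseteq W^{m,p}(\Omega)$, normed by

$$\|v\|^p=\sum_{|\alpha|\le m}\int_\Omega|\partial^\alpha v|^p .$$

Nearest points always refer to this norm. The space $X$ is isometric to a subspace of an $L_p$ space and is therefore uniformly convex. Standard facts on Sobolev spaces are taken from [1].

We write $\Pi$ for the polynomials of degree less than $m$. We put $D^mv=(\partial^\alpha v)_{|\alpha|=m}$, and $E$ denotes the Euclidean space in which $D^mv$ takes its values. The function $j(t)=|t|^{p-2}t$ acts coordinatewise on vectors. The duality mapping $J:X\to X^*$ is given by

$$\langle Jv,w\rangle=\sum_{|\alpha|\le m}\int_\Omega j(\partial^\alpha v)\,\partial^\alpha w ,$$

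and satisfies $\langle Jv,v\rangle=\|v\|^p$ and $\|Jv\|=\|v\|^{p-1}$. For $p>2$ we set

$$s=p-2,\qquad H(v,w)=\sum_{|\alpha|\le m}\int_\Omega|\partial^\alpha v|^{s}|\partial^\alpha w|^2\le\|v\|^s\|w\|^2 .$$

The letters $c,C$ denote positive constants that depend only on $\Omega,m,p$ and $X$.

**Definition 2.1.** Let $K\subset X$ be nonempty and closed, and let $u\in K$.

(i) A unit vector $a$ is a *proximal normal* at $u$ if $\operatorname{dist}(u+ta,K)=t$ for some $t>0$. The equality then holds for all smaller $t\ge0$.

(ii) $K$ is *uniformly prox-regular* if there is $r>0$ such that $\operatorname{dist}(u+ra,K)=r$ for every $u\in K$ and every proximal normal $a$ at $u$.

(iii) $K$ has *unique nearest points near $u$* if every point of some neighbourhood of $u$ has exactly one nearest point in $K$.

(iv) A functional $\phi\in X^*$ is a *Fréchet normal* at $u$ if $\langle\phi,y-u\rangle\le o(\|y-u\|)$ as $y\to u$ in $K$.

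Condition (ii) is the ball condition in [17, Definition 2.4]. By strict convexity, it implies that a point at distance less than $r$ from $K$ has at most one nearest point. If $K$ is also locally compact, then (iii) holds at every point of $K$.

**Lemma 2.2.** Let $v,w\in X$. If $p>2$, then

$$\|v-w\|^p\le\|v\|^p-p\langle Jv,w\rangle+C\big(H(v,w)+\|w\|^p\big),\tag{2.1}$$

$$\tfrac12\big(\|v+w\|^p+\|v-w\|^p\big)\ge\|v\|^p+c\big(H(v,w)+\|w\|^p\big).\tag{2.2}$$

If $p\le2$, then

$$\tfrac12\big(\|v+w\|^2+\|v-w\|^2\big)\ge\|v\|^2+(p-1)\|w\|^2.\tag{2.3}$$

Inequalities (2.1) and (2.2) follow by integrating their elementary scalar versions. Inequality (2.3) holds in every $L_p$ with $1<p\le2$; see [4]. By (2.1), if $p>2$ and $a$ is a proximal normal at $u$, then $Ja$ is a Fréchet normal at $u$.

**Lemma 2.3.** (See [6, Chapter 4].) Fix a ball $B_0$ with closure in $\Omega$. The averaged Taylor polynomial over $B_0$ defines a linear projection $y\mapsto\pi_y$ of $W^{m,p}(\Omega)$ onto $\Pi$ such that $\|y-\pi_y\|\le C\|D^my\|_{L_p}$ and

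$$|\partial^\alpha(y-\pi_y)(x)|\le C\int_{B_0}|x-x'|^{1-d}\,|D^my(x')|\,dx'\qquad(|\alpha|<m,\ \text{a.e. }x\in B_0).$$

**Proposition 2.4.** (Tietze–Nakajima theorem; see [13].) A closed connected subset $K$ of a normed space is convex if each of its points has a neighbourhood whose intersection with $K$ is convex.

The next lemma is a local form of Vlasov's fixed point argument [18].

**Lemma 2.5.** Let $K\subset X$ be compact, and suppose that every point of an open set $U$ has exactly one nearest point in $K$. If $a$ is a proximal normal at $u$ and $[u,u+ra]\subset U$, then $\operatorname{dist}(u+ra,K)=r$.

*Proof.* Let $T>0$ be the largest $t\le r$ with $\operatorname{dist}(u+ta,K)=t$, and suppose that $T<r$. Put $z=u+Ta$, and choose $0<\varepsilon<r-T$ with $\overline B(z,\varepsilon)\subset U$. By compactness, the nearest point map $P$ is continuous on $U$. Hence

$$y\longmapsto z+\varepsilon\frac{z-Py}{\|z-Py\|}$$

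is a continuous self-map of $\overline B(z,\varepsilon)$ with relatively compact range. By Schauder's theorem it has a fixed point $y$. Since $z\in[Py,y]$, we have $Py=Pz=u$. Thus $y=u+(T+\varepsilon)a$ has nearest point $u$, contrary to the choice of $T$. □

## 3 Regularized Variational Inequalities and Their Constraint Sets

When the test points range over the constraint set $K$, the inequalities of the system in [17] have the form

$$\langle J_q(y-y_i),\zeta_i\rangle+\frac1{2r}\|y-y_i\|^q\ge0\qquad\text{for all }y\in K.\tag{3.1}$$

Here $q>1$, $J_qv=\|v\|^{q-p}Jv$, and $y_i\in K$ and $\zeta_i\in X$ depend on the unknowns. The second term is meant to compensate for the nonconvexity of $K$. The associated algorithm requires a single-valued projection onto $K$. In this section we isolate a property of $X$ under which this requirement forces convexity. We assume that $p>2$.

**Definition 3.1.** A set $\Phi$ of unit functionals on $X$ is *flat* if for every $\varepsilon>0$ there is $M_\varepsilon>0$ with the following property. For every $\phi\in\Phi$ and $w\in X$ there is a sequence $(v_n)$ in $X$ such that

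$$\|v_n\|\le M_\varepsilon,\qquad Jv_n\rightharpoonup\phi,\qquad M_\varepsilon\limsup_n H(v_n,w)\le\varepsilon\|w\|^2 .$$

Let $K$ be closed and locally compact, with unique nearest points near $u_0\in K$. Intersecting $K$ with a closed ball about $u_0$ does not change the nearest points of any point in the concentric ball of half the radius. For local questions we may therefore assume:

**(U)** $K$ is compact, $u_0\in K$, and every point of the open ball $B(u_0,3r)$ has exactly one nearest point in $K$.

Under (U), Lemma 2.5 shows that every proximal normal $a$ at a point $u\in K\cap B(u_0,2r)$ satisfies

$$\operatorname{dist}(u+ta,K)=t\qquad(0\le t\le r).\tag{3.2}$$

**Lemma 3.2.** Assume (U). Let $\phi$ be a unit Fréchet normal at $u\in K\cap B(u_0,r)$. If $\|v_n\|\le r$ and $Jv_n\rightharpoonup\lambda\phi$ with $\lambda>0$, then

$$\operatorname{dist}(u+v_n,K)-\|v_n\|\longrightarrow0 .$$

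*Proof.* Since $\liminf\|Jv_n\|\ge\lambda$, the vectors $a_n=v_n/\|v_n\|$ are defined for large $n$. Fix $0<\eta<1/3$. Choose $0<\delta<\min\{\eta,r/2\}$ such that $\langle\phi,y-u\rangle\le\eta\|y-u\|$ for all $y\in K\cap\overline B(u,2\delta)$.

Let $u_n$ be the nearest point to $u+\delta a_n$, and put $c_n=a_n-(u_n-u)/\delta$. Then $\|c_n\|\le1$ and $\|u_n-u\|\le2\delta$. A weakly convergent sequence of functionals converges uniformly on compact sets. Hence, for large $n$,

$$\langle Ja_n,c_n\rangle=1-\frac{\langle Jv_n,u_n-u\rangle}{\delta\|Jv_n\|}\ge1-3\eta .$$

In particular $c_n\ne0$, and $a_n'=c_n/\|c_n\|$ is a proximal normal at $u_n$ with $\|a_n+a_n'\|\ge2-3\eta$. Uniform convexity gives $\|a_n-a_n'\|\le\beta(\eta)$, where $\beta(\eta)\to0$ as $\eta\to0$. Applying (3.2) to $u_n$ and $a_n'$ with $t=\|v_n\|$, we obtain

$$\|v_n\|\ge\operatorname{dist}(u+v_n,K)\ge\|v_n\|-2\eta-r\beta(\eta)$$

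for large $n$. Since $\eta$ is arbitrary, the lemma follows. □

**Lemma 3.3.** Assume (U), and let $\Phi$ be flat. There is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that

$$\langle\phi,y-u\rangle\le\omega(\|y-u\|)\,\|y-u\|^2$$

whenever $y\in K$, $u\in K\cap B(u_0,r)$, and $\phi\in\Phi$ is a Fréchet normal at $u$.

*Proof.* Put $w=y-u$, take $(v_n)$ from Definition 3.1, and let $\mu=r/M_\varepsilon$. Lemma 3.2 gives $\|\mu v_n-w\|\ge\|\mu v_n\|-o(1)$. By (2.1),

$$p\mu^{p-1}\langle\phi,w\rangle\le C\big(\mu^{p-2}\varepsilon M_\varepsilon^{-1}\|w\|^2+\|w\|^p\big).$$

We may therefore take $\omega(t)=C\inf_{\varepsilon>0}\big(\varepsilon/r+(M_\varepsilon/r)^{p-1}t^{p-2}\big)$. □

Balashov and Repovš [3] proved that the midpoint defect of the complement of a bounded convex body is at least quadratic. The next proof uses a form of this principle that needs no assumption on the complement.

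**Proposition 3.4.** Assume (U), and suppose that the whole unit sphere of $X^*$ is flat. Then $K\cap\overline B(u_0,\delta)$ is convex for all small $\delta>0$.

*Proof.* For $y,y'\in K\cap B(u_0,r/2)$, put $z=(y+y')/2$ and $\Delta(y,y')=\operatorname{dist}(z,K)$. The nearest point $u$ to $z$ lies in $B(u_0,r)$ and within $\|y-y'\|$ of both $y$ and $y'$. If $z\neq u$, apply Lemma 3.3 to $\phi=J\big((z-u)/\|z-u\|\big)$, once with $y$ and once with $y'$. Averaging the two inequalities gives

$$\Delta(y,y')\le\omega(t)t^2\qquad\text{if }\|y-y'\|\le t.\tag{3.3}$$

Choose $0<t_0\le r/10$ with $t_0\omega(t_0)\le1/8$, and define $t_{k+1}=t_k/2+2\omega(t_k)t_k^2$. Then $t_{k+1}\le3t_k/4$, so $\sum t_k\le4t_0$. It follows that $2^kt_k=t_0\prod_{i<k}(1+4\omega(t_i)t_i)$ is bounded.

Consider a pair with $\|y-y'\|\le t_k$, and let $z,u$ be as above. Let $u_1,u_2$ be the nearest points to $(y+u)/2$ and $(y'+u)/2$. By (3.3), each of the pairs $(y,u)$, $(y',u)$, $(u_1,u_2)$ has length at most $t_{k+1}$, and all these points lie within $t_k/2$ of $z$. The point $(z+u)/2$ is at distance $\Delta(y,y')/2$ from $K$. Hence

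$$\tfrac12\Delta(y,y')\le\tfrac12\Delta(y,u)+\tfrac12\Delta(y',u)+\Delta(u_1,u_2).$$

So one of the three new pairs has defect at least $\Delta(y,y')/4$.

Start with $y,y'\in K\cap\overline B(u_0,t_0/2)$ and repeat this step. All points produced stay within $5t_0/2<r/2$ of $u_0$, so every use of (3.3) is justified. We obtain

$$\Delta(y,y')\le4^k\omega(t_k)t_k^2\longrightarrow0 .$$

The closed set $K\cap\overline B(u_0,t_0/2)$ thus contains the midpoints of its chords, and is convex. □

## 4 Main results

Up to and including Proposition 4.5 we assume that $p>2$. Put $N=\dim E$ and $\kappa=1/(4N)$. For $\xi,\sigma_1,\sigma_2\in E$, $\tau,\theta_1,\theta_2\in(0,\kappa]$ and $\ell\in\{s,p\}$, define

$$R_\ell=\tau^{1-\ell}|\xi|^\ell+\sum_{i=1}^2\theta_i\Big(\frac{|\sigma_i|}{\theta_i}\Big)^{\ell/(p-1)}.\tag{4.1}$$

The first two lemmas show that the weak limits of $D^mv_n$ and $j(D^mv_n)$ can be prescribed independently, at a cost measured by (4.1).

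**Lemma 4.1.** For these data, every open cube $Q$ and every $\delta>0$, there is $g\in C_c^\infty(Q)$ with $\|g\|_{C^{m-1}}\le\delta$ such that $Z=\xi+D^mg$ satisfies

$$\Big|\frac1{|Q|}\int_Qj(Z)-\sigma_1-\sigma_2\Big|\le\delta,\qquad\frac1{|Q|}\int_Q|Z|^\ell\le CR_\ell+\delta\quad(\ell=s,p).$$

*Proof.* For $e\in\mathbb R^d$ put $e^{[m]}=(e^\alpha)_{|\alpha|=m}\in E$. A *splitting* replaces part of an atom of a measure, located at $\zeta$, by two atoms on a line $\zeta+\mathbb Re^{[m]}$ with the same total mass and barycentre. A *laminate* is a probability measure obtained from the point mass at $\xi$ by finitely many splittings.

We first recall how a laminate is realized. Suppose that $Z=\zeta$ on an open set $U$, and that $\zeta$ is to be split into $\zeta+t_1e^{[m]}$ and $\zeta+t_2e^{[m]}$. Mollify the periodic step function that takes the values $t_1,t_2$ in the required proportions. The result $h$ has mean zero, so it has a periodic $m$-th primitive $h_m$. Let $\chi\in C_c^\infty(U)$ satisfy $0\le\chi\le1$ and equal $1$ on an open subset of almost full measure. Add the function

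$$n^{-m}\chi(x)\,h_m(n\,e\cdot x).$$

Its $C^{m-1}$ norm is $O(1/n)$. Its $m$-th derivative is $\chi h(n\,e\cdot x)e^{[m]}+O(1/n)$, with no error on the open set where $\chi=1$. For large $n$, the two new values are therefore taken on open sets of almost the required measures. The bound on the new $Z$ does not depend on the accuracy. Repeating this on open subsets, we can make the means of any finitely many continuous functions of $Z$ as close as we wish to their integrals against the laminate.

It remains to find a laminate $\nu$ with $\int j\,d\nu=\sigma_1+\sigma_2$ and $\int|\zeta|^\ell\,d\nu\le CR_\ell$. The vectors $e^{[m]}$ span $E$, so we can fix a basis $\epsilon_1,\dots,\epsilon_N$ of this form. The vectors $\epsilon_k'=j^{-1}(\epsilon_k)$ have the same form, because $j^{-1}$ is multiplicative.

Write $\xi=\sum\xi_k\epsilon_k$. Splitting successively along the $\epsilon_k$ gives the law of $\tau^{-1}\sum\beta_k\xi_k\epsilon_k$, where the $\beta_k$ are independent, equal to $1$ with probability $\tau$ and to $0$ otherwise. This laminate has mass at least $1-N\tau\ge3/4$ at the origin. Its $\ell$-th moment is at most $C\tau^{1-\ell}|\xi|^\ell$. The integral $\sigma_0$ of $j$ against it satisfies $|\sigma_0|\le C\tau^{2-p}|\xi|^{p-1}$.

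Now take mass $\theta$ from the origin, and put mass $\theta/3$ at $2t\epsilon_k'$ and mass $2\theta/3$ at $-t\epsilon_k'$. This splitting changes the integral of $j$ by

$$\theta\,\frac{2^{p-1}-2}{3}\,j(t)\,\epsilon_k,$$

and $2^{p-1}\ne2$. Doing this once for each $k$, we can add any $\sigma\in E$ to the integral of $j$. This uses mass $N\theta$ and adds at most $C\theta(|\sigma|/\theta)^{\ell/(p-1)}$ to the $\ell$-th moment. Apply the procedure with $(\sigma,\theta)=(-\sigma_0,\tau)$, $(\sigma_1,\theta_1)$ and $(\sigma_2,\theta_2)$. The total mass used is at most $3/4$, and the resulting laminate has the required properties. □

**Lemma 4.2.** Let $b\in C_c^\infty(\Omega)$, $\sigma_1,\sigma_2\in L_{p'}(\Omega;E)$ and $\tau\in(0,\kappa]$. Let $\theta_1,\theta_2:\Omega\to(0,\kappa]$ be measurable and bounded away from zero. Define $R_\ell$ pointwise by (4.1) with $\xi=D^mb$. Then there are $v_n\in C_c^\infty(\Omega)$ such that

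$$v_n\to b\ \text{ in }C^{m-1},\qquad j(D^mv_n)\rightharpoonup\sigma_1+\sigma_2\ \text{ in }L_{p'},$$

$$\limsup_n\int|D^mv_n|^p\le C\int R_p,\qquad\limsup_n\int|D^mv_n|^sh\le C\int R_sh\quad(0\le h\in L_{p/2}).$$

*Proof.* On each dyadic cube of side $2^{-n}$ contained in $\Omega$, replace $\xi,\sigma_i,\theta_i$ by their averages. On the rest of $\Omega$, replace them by $0,0,\kappa$. Call the new functions $\xi^n,\sigma_i^n,\theta_i^n$. They converge to the original ones in $L_p$, in $L_{p'}$ and almost everywhere, respectively. Since the $\theta_i^n$ are uniformly bounded away from zero, the corresponding functions $R_\ell^n$ converge to $R_\ell$ in $L_{p/\ell}$.

Apply Lemma 4.1 on each cube with $\delta=1/n$. Let $g_n$ be the sum of the resulting functions, and put $Z_n=\xi^n+D^mg_n$. Then $\limsup\int|Z_n|^p\le C\int R_p$. The weak convergence and the weighted estimate hold for $Z_n$ against test functions in $C_c(\Omega)$, by uniform continuity and the estimates on each cube. They extend to all test functions by density, since $(Z_n)$ is bounded in $L_p$.

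Finally put $v_n=b+g_n$. Then $D^mv_n-Z_n\to0$ in $L_p$. The maps $Z\mapsto j(Z)\in L_{p'}$ and $Z\mapsto|Z|^s\in L_{p/s}$ are uniformly continuous on bounded subsets of $L_p$, so the conclusions pass to $D^mv_n$. □

Oscillations of $D^mv$ do not affect the values of $Jv$ on $\Pi$. To prescribe those values we use the following profiles.

**Lemma 4.3.** There are functions $b_i\in C_c^\infty(\mathbb R^d)$, $1\le i\le\dim\Pi$, with disjoint supports in the unit ball, such that the square matrix $\big(\int j(\partial^\gamma b_i)\big)_{|\gamma|<m,\ i}$ is invertible.

*Proof.* For each $k\ge0$ there is $\psi\in C_c^\infty(\mathbb R)$ with $\int j(\psi^{(k)})\ne0$. Otherwise, differentiation with respect to $\psi$ would give $\int|\psi^{(k)}|^s\eta^{(k)}=0$ for all $\psi,\eta\in C_c^\infty(\mathbb R)$. Then $|\psi^{(k)}|^s$ would be a compactly supported polynomial for every $\psi$, which is absurd. Taking products, we see that none of the functionals $T_\gamma(b)=\int j(\partial^\gamma b)$ vanishes identically on $C_c^\infty(\mathbb R^d)$.

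Replacing $b(x)$ by $b(\lambda_1x_1,\dots,\lambda_dx_d)$ with $\lambda_k>0$ multiplies $T_\gamma(b)$ by $\lambda^{(p-1)\gamma}/(\lambda_1\cdots\lambda_d)$. These functions of $\lambda$ are linearly independent, and hence so are the $T_\gamma$. Thus some choice of the $b_i$ gives an invertible matrix. Translations and a common dilation arrange the supports and preserve invertibility. □

**Proposition 4.4.** (a) The set of unit functionals on $X$ that vanish on $X\cap\Pi$ is flat.

(b) If $d>d_*(m,p)$, then the whole unit sphere of $X^*$ is flat.

*Proof.* (a) Since $X+\Pi$ is closed, the open mapping theorem and Lemma 2.3 show that such a functional satisfies

$$|\langle\phi,y\rangle|\le\operatorname{dist}(y,X\cap\Pi)\le C\operatorname{dist}(y,\Pi)\le C\|D^my\|_{L_p}\qquad(y\in X).$$

By the Hahn–Banach theorem, $\langle\phi,y\rangle=\int\sigma_2\cdot D^my$ with $\|\sigma_2\|_{L_{p'}}\le C$. Apply Lemma 4.2 with $b=0$, $\sigma_1=0$, $\tau=\theta_1=\kappa$ and $\theta_2=M^{-p(p-1)}$, where $M$ is large. Then

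$$R_p=M^p|\sigma_2|^{p'},\qquad R_s=M^{-p}|\sigma_2|^{s/(p-1)}.\tag{4.2}$$

We obtain $Jv_n\rightharpoonup\phi$ and $\limsup\|v_n\|\le CM$. Hölder's inequality gives $M\limsup H(v_n,w)\le CM^{1-p}\|w\|^2$. As $M$ is arbitrarily large, this proves flatness.

(b) Fix $w\in X$, and extend the unit functional $\phi$ to $W^{m,p}(\Omega)$ with the same norm. Let $B_1$ be the ball concentric with $B_0$ of half the radius. Let $x_0\in B_1$, and let $\rho>0$ be small. All constants and smallness requirements below are independent of $\phi$, $w$ and $x_0$. Put

$$\tau=\begin{cases}\rho^{s/(1-s)},&p<1+\sqrt2,\\ \kappa,&p\ge1+\sqrt2,\end{cases}$$

$$A=\rho^{-d/(p-1)},\qquad S=\rho^{-(m-1)(p-1)},\qquad M=A\rho^{d/p-m}\tau^{1/p-1}.$$

Since $\tau\le1$, we have

$$M^{p-1}\ge\rho^{-d/p-m(p-1)}.\tag{4.3}$$

*Step 1: matching $\phi$ on polynomials.* Define

$$b(x)=A\sum_it_i\,b_i\Big(\frac{x-x_0}{\rho}\Big),\qquad\Lambda(y)=\sum_{|\alpha|<m}\int j(\partial^\alpha b)\,\partial^\alpha y .$$

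The supports of the $b_i$ are disjoint. Hence, for $|\gamma|<m$,

$$\rho^{|\gamma|(p-1)}\Lambda(x^\gamma)=\sum_ij(t_i)\Big(\gamma!\int j(\partial^\gamma b_i)+O(\rho^{p-1})\Big),$$

where the error terms do not depend on the $t_i$. By Lemma 4.3, this linear system in the unknowns $j(t_i)$ has a uniformly bounded inverse for small $\rho$. So we can choose $|t_i|\le C$ such that $\Lambda=\phi$ on $\Pi$. Then

$$|\partial^\alpha b|\le CA\rho^{-|\alpha|}\mathbf 1_{B(x_0,\rho)}\qquad(|\alpha|\le m).\tag{4.4}$$

*Step 2: representing the remainder.* Put $k(x)=S(\rho+|x-x_0|)^{1-d}$, so that $\int_\Omega k\le CS$. For $|\alpha|<m$ we have $|j(\partial^\alpha b)|\le CS\rho^{-d}\mathbf 1_{B(x_0,\rho)}$. Lemma 2.3 therefore gives

$$|\Lambda(y-\pi_y)|\le C\int_\Omega k\,|D^my|,\qquad|\langle\phi,y-\pi_y\rangle|\le C\|D^my\|_{L_p}.$$

Since $\phi-\Lambda$ vanishes on $\Pi$, its values at $y$ and $y-\pi_y$ agree. Two applications of the Hahn–Banach theorem now yield

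$$\langle\phi,y\rangle=\Lambda(y)+\int(\sigma_1+\sigma_2)\cdot D^my,\qquad|\sigma_1|\le Ck,\quad\|\sigma_2\|_{L_{p'}}\le C.\tag{4.5}$$

*Step 3: the sequence.* Put

$$\theta_1=k\,(S/M^p)^{p-1},\qquad\theta_2=M^{-p(p-1)}.$$

By (4.3), $\theta_1\le\rho^{1+p(p-1)}$ and $\theta_2\le\rho$. Lemma 4.2 therefore applies for small $\rho$. By (4.5), the resulting sequence satisfies $Jv_n\rightharpoonup\phi$. It lies in $C_c^\infty(\Omega)\subset X$.

The term of (4.1) containing $\sigma_1$ is at most $CkM^p/S$ for $\ell=p$, and at most $CkS/M^p$ for $\ell=s$. The term containing $\sigma_2$ is given by (4.2). Together with (4.4), this shows that $\limsup\|v_n\|\le CM$ and

$$\limsup_nH(v_n,w)\le C\int_\Omega\Gamma(x-x_0)\,h(x)\,dx+CM^{-p}\|w\|^2,\tag{4.6}$$

where $h=\sum_{|\alpha|\le m}|\partial^\alpha w|^2$ and

$$\Gamma(x)=A^s\rho^{-ms}\big(\rho^s+\tau^{1-s}\big)\mathbf 1_{\{|x|<\rho\}}+S^2M^{-p}(\rho+|x|)^{1-d}.$$

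*Step 4: the choice of $x_0$.* We have $\int h\le C\|w\|^2$. Averaging the right side of (4.6) over $x_0\in B_1$, we find a centre for which

$$M\limsup_nH(v_n,w)\le C\Big[\rho^{d/p-m(p-1)}\tau^{1/p-1}\big(\rho^s+\tau^{1-s}\big)+S^2M^{1-p}\Big]\|w\|^2 .$$

The first term in brackets is at most $C\rho^{(d-d_*)/p}$. This is immediate when $\tau=\kappa$. When $\tau=\rho^{s/(1-s)}$, it follows from the identity

$$mp(p-1)-ps+\frac{s(p-1)}{1-s}=(m-1)p(p-1)+\frac{2}{1-s}=d_* .$$

By (4.3) and $d>(m-1)p(p-1)$, the second term is at most $\rho^{d/p-(m-2)(p-1)}\le\rho^{p-1}$. Both terms tend to zero with $\rho$. Since $M$ depends only on $\rho$, flatness follows. □

We now turn to the complementary range of dimensions.

**Proposition 4.5.** If $d\le d_*(m,p)$, then (1.1) holds.

*Proof.* By density we may assume that $v\neq0$ is smooth in $\Omega$. Let $f=\sum_{|\alpha|\le m}|\partial^\alpha v|$, extended by zero outside $\Omega$. Normalize $v$ so that $\int f^p=1$, and put $I=\int f^s$. We must prove that $\int|v|^{p-1}\le CI$.

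*Case 1: $p\ge1+\sqrt2$.* Here $t=p(p-1)/(p+1)\ge1$. Hölder's inequality, applied to $f^{p-1}=f\cdot f^s$, gives $\|f\|_{L_t}^{p-1}\le I$. Moreover

$$\frac1t-\frac1{p-1}=\frac1{p(p-1)}\le\frac md .$$

The Sobolev embedding $W^{m,t}(\Omega)\subset L_{p-1}(\Omega)$ finishes this case.

*Case 2: $2<p<1+\sqrt2$.* Now $s<1/p<1/2$. If $d<mp$, then $\|v\|_{L_\infty}\le C$ and the claim is clear. We may thus assume that $d\ge mp$, so that $m/d<1/2$. In the present range $d_*<mp(p-1)$, and hence

$$0<\beta:=(p-1)(1-m/d)<p-1-1/p<1 .$$

Define $\rho,B>0$ by

$$B^p=\rho^{2/(3-p)-d},\qquad I=B^s\rho^d.$$

Then $I$ is a positive power of $\rho$. Since $I\le C$, we have $\rho\le C$. Hölder's inequality between the exponents $s$ and $p$ gives

$$\int f\le I^{(p-1)/2}=B\rho^{d-1}.$$

The function $F=(f/B)^s+\rho f/B$ therefore has integral at most $2\rho^d$. Put

$$A=B\rho^{m-1},\qquad F_r(x)=r^{-d}\int_{B(x,r)}F,\qquad\mathcal M(x)=\sup_{r>0}F_r(x).$$

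We claim that

$$|v|\le CA\min\{\mathcal M,\ \mathcal M^{1-m/d}\}\qquad\text{a.e. in }\Omega.\tag{4.7}$$

By the cone condition, there is $R>0$ such that each $x\in\Omega$ has a spherical cap $\Sigma_x$, of fixed measure, with $x+te\in\Omega$ for $e\in\Sigma_x$ and $0\le t\le R$. The sums below run over $r=2^{-i}R$, $i\ge0$. We have $F_r\le\min\{\mathcal M,2(\rho/r)^d\}$. Splitting the sum at $r/\rho=\mathcal M^{-1/d}$ gives

$$\sum_r(r/\rho)^\lambda F_r^\mu\le C_{\lambda,\mu}\,\mathcal M^{\mu-\lambda/d}\qquad(0<\lambda<d\mu).\tag{4.8}$$

Fix a smooth function $\chi$ on $[0,R]$, equal to $1$ near $0$ and to $0$ near $R$. For $e\in\Sigma_x$ put $g(t)=\chi(t)v(x+te)$. Then $|g^{(k)}(t)|\le Cf(x+te)$ for $k\le m$, and Taylor's formula gives

$$|v(x)|\le\int_0^Rt^{k-1}|g^{(k)}(t)|\,dt\qquad(1\le k\le m).\tag{4.9}$$

Set

$$a_r(e)=\frac1r\int_{r/2}^rf(x+te)^s\,dt,\qquad b_r(e)=\int_{r/2}^rf(x+te)\,dt .$$

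By polar coordinates, the means of $a_r$ and $b_r$ over $\Sigma_x$ are at most $CB^sF_r$ and $CB(r/\rho)F_r$, respectively. Averaging (4.9) with $k=m$ and using (4.8), we get

$$|v(x)|\le CA\sum_r(r/\rho)^mF_r\le CA\,\mathcal M^{1-m/d}.$$

This proves (4.7) where $\mathcal M\ge1$.

Suppose next that $\mathcal M(x)<1$. If $m=1$, then $(|v|/A)^s\le F\le C\mathcal M$ almost everywhere, which suffices. Let $m\ge2$. On $[r/2,r]$, the minimum of $|g^{(m-1)}|$ is at most $Ca_r^{1/s}$, and its oscillation is at most $Cb_r$. Therefore

$$\frac1r\int_{r/2}^r|g^{(m-1)}|\le Ca_r\sup_{[r/2,r]}|g^{(m-1)}|^{1-s}\le C\big(a_r^{1/s}+a_rb_r^{1-s}\big).$$

Insert this in (4.9) with $k=m-1$, and raise the result to the power $s<1$. For each direction $e\in\Sigma_x$ we obtain

$$|v(x)|^s\le C\sum_rr^{(m-1)s}\big(a_r+a_r^s\,b_r^{s(1-s)}\big).$$

Since $s+s(1-s)\le1$, we can now average over $\Sigma_x$ by Hölder's inequality. With (4.8) this gives

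$$\begin{aligned}\Big(\frac{|v(x)|}A\Big)^s&\le C\sum_r\Big[(r/\rho)^{(m-1)s}F_r+(r/\rho)^{(m-s)s}F_r^{s(2-s)}\Big]\\&\le C\Big[\mathcal M^{1-(m-1)s/d}+\mathcal M^{s(2-s-(m-s)/d)}\Big].\end{aligned}$$

Both exponents of $\mathcal M$ are at least $s$, because $s<1/2$ and $m/d<1/2$. This proves (4.7).

The Hardy–Littlewood theorem gives $|\{\mathcal M>\lambda\}|\le C\rho^d/\lambda$ for all $\lambda>0$. Since $\beta<1<p-1$, we conclude that

$$\int|v|^{p-1}\le CA^{p-1}\int\min\{\mathcal M^{p-1},\mathcal M^\beta\}\le CA^{p-1}\rho^d=C\rho^{(d_*-d)/p}I\le CI .\qquad\square$$

The case $p\le2$ of the next lemma is essentially contained in [3]. We include it for completeness.

**Lemma 4.6.** Suppose that $p\le2$, or that $p>2$, $X=W^{m,p}(\Omega)$ and (1.1) holds. Then $X$ contains a compact arc of a nondegenerate parabola that is uniformly prox-regular.

*Proof.* Let $\gamma(t)=te_1+t^2e_2$ and $K=\gamma([0,1])$. If $p\le2$, fix any linearly independent $e_1,e_2\in X$. If $p>2$, take $e_2=1$ and $e_1(x)=\exp(c_0+x_1+\dots+x_d)$, with $c_0$ so large that $e_1\ge1$ on $\Omega$.

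Suppose that a point $z$ has two nearest points $\gamma(t_1),\gamma(t_2)$, at distance $R$, with $\delta=t_2-t_1>0$. Put

$$v=z-\tfrac12\big(\gamma(t_1)+\gamma(t_2)\big),\qquad w=\tfrac12\big(\gamma(t_2)-\gamma(t_1)\big).$$

Then $\|v\pm w\|=R$, $\|v\|\le R$ and $c\delta\le\|w\|\le R$. Comparison with $\gamma((t_1+t_2)/2)$ gives $R\le\|v+\delta^2e_2/4\|$.

If $p\le2$, then (2.3) yields

$$c\delta^2\le R^2-\|v\|^2\le C(R\delta^2+\delta^4).$$

If $p>2$, then $\partial^\alpha w\ge\delta/2$ for all $|\alpha|\le m$. Put $G=\sum_{|\alpha|\le m}\int|\partial^\alpha v|^s$. Inequalities (2.2) and (1.1) yield

$$c(\delta^2G+\delta^p)\le R^p-\|v\|^p\le C\Big(\delta^2\int|v|^{p-1}+\delta^{2p}\Big)\le C\big(R\,\delta^2G+\delta^{2p}\big).$$

Since $\delta\le CR$, both alternatives are impossible for small $R$. So for some $r>0$, nearest points are unique on $\{z:\operatorname{dist}(z,K)<2r\}$. Lemma 2.5 completes the proof. □

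**Theorem 4.7.** Let $p>2$, and assume that $d>d_*(m,p)$ or that $X\cap\Pi=\{0\}$. Let $K\subset X$ be closed and locally compact.

(i) $K$ has unique nearest points near $u_0\in K$ if and only if its intersection with some closed ball about $u_0$ is convex.

(ii) If $K$ is connected and has unique nearest points near each of its points, then $K$ is convex. In particular, $K$ is convex if it is connected and uniformly prox-regular.

*Proof.* By Proposition 4.4, the unit sphere of $X^*$ is flat. Proposition 3.4 then gives the forward implication in (i). The converse holds because closed convex sets in a uniformly convex space have unique nearest points. Part (ii) follows from (i) and Proposition 2.4. □

**Theorem 4.8.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $m\ge1$. For $2<p<\infty$ the following are equivalent:

(i) $W^{m,p}(\Omega)$ contains a nonconvex, compact, connected, uniformly prox-regular set;

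(ii) $W^{m,p}(\Omega)$ contains a nonconvex, closed, connected, locally compact set with unique nearest points near each of its points;

(iii) $d\le d_*(m,p)$;

(iv) inequality (1.1) holds.

For $1<p\le2$, statements (i) and (ii) are always true. With $W_0^{m,p}(\Omega)$ in place of $W^{m,p}(\Omega)$, each of (i) and (ii) is true if and only if $p\le2$.

*Proof.* The implication (i)⇒(ii) was noted after Definition 2.1. Theorem 4.7 gives (ii)⇒(iii), Proposition 4.5 gives (iii)⇒(iv), and Lemma 4.6 gives (iv)⇒(i). The remaining assertions follow from Lemma 4.6 and Theorem 4.7, since $W_0^{m,p}(\Omega)\cap\Pi=\{0\}$. □

**Corollary 4.9.** Under the hypotheses of Theorem 4.7(ii), inequality (3.1) is equivalent, for every $r>0$, to

$$\langle J_q(y-y_i),\zeta_i\rangle\ge0\qquad\text{for all }y\in K.$$

The regularized system is thus a system of ordinary variational inequalities over a convex set.

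*Proof.* Since $K$ is convex, we may replace $y$ in (3.1) by $y_i+t(y-y_i)$ with $0<t\le1$. Divide by $t^{q-1}$ and let $t\to0$. The converse is immediate. □

The parabola of Lemma 4.6 bends in the direction of a polynomial when $p>2$. In every dimension, this is the only way in which a smooth example can bend.

**Corollary 4.10.** Let $p>2$. Suppose that a closed, locally compact set $K\subset X$ has unique nearest points near $u_0$. Suppose also that near $u_0$ it is a finite-dimensional embedded $C^2$ submanifold, with tangent space $T$ at $u_0$. Then every $C^2$ curve $\gamma$ in $K$ with $\gamma(0)=u_0$ satisfies $\gamma''(0)\in T+(X\cap\Pi)$.

*Proof.* Otherwise there is a unit functional $\phi$ that vanishes on $T+(X\cap\Pi)$ and has $\langle\phi,\gamma''(0)\rangle>0$. It is a Fréchet normal at $u_0$. Proposition 4.4(a) and Lemma 3.3 give $\langle\phi,\gamma(t)-u_0\rangle\le o(t^2)$, which contradicts Taylor's formula. □

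**Remark 4.11.** The function $p\mapsto d_*(m,p)$ is continuous and strictly increasing on $(2,\infty)$, from $2m$ to $\infty$. If $d\le2m$, then $W^{m,p}(\Omega)$ contains sets as in Theorem 4.8(i) for every $p$. If $d>2m$, they are absent exactly on an interval $2<p<p_{m,d}$, and they exist at both endpoints. For example,

$$p_{1,3}=\frac73,\qquad p_{m,d}=\frac{1+\sqrt{1+4d/m}}2\quad\text{when }d\ge(2+\sqrt2)m .$$

Local compactness cannot be omitted from Theorem 4.7, because the complement of the open unit ball is connected, nonconvex and uniformly prox-regular.
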